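# Sequential Off-Policy Learning without Coverage: Near-Optimal Rates via Layered Logarithmic Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision system retrained on its own logs must act well while collecting the data for its next update. Haddouche and Sakhi bounded the excess risk of sequential logarithmic smoothing (LS) after $k$ batches of size $m$ by $O(m^{-1/2}k^{-\alpha})$, for any $\alpha<1$. They assume a margin $\Delta$ and that every candidate policy covers the optimal action, and they ask whether coverage can be relaxed. We first show that their algorithm attains $O(1/N)$ after $N$ interactions. Our main result then removes coverage. For any class of star number $\mathfrak s$, a layered version of LS deploys policies of excess risk $\tilde O(\mathfrak s/(\Delta N))$, uniformly in time. It needs no reward model and no knowledge of $\Delta$, and the bound has no factor for the cardinality of the class or a Kullback–Leibler term. A lower bound matches this rate up to logarithms, class by class.

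## 1 INTRODUCTION

When a learned policy is redeployed, it determines both the cost paid now and the data available later. The central question of sequential off-policy learning is how fast the *deployed* policies can approach the optimum.

Known rates faster than $N^{-1/2}$ for this problem rely on coverage. Haddouche and Sakhi (2025) require every candidate policy to play the optimal action with probability at least $C^\star$. Zenati et al. (2023) and Girard et al. (2025) bound the variance of the importance weights of the optimal policy under every candidate, which is an averaged form of coverage. These assumptions are strong: a class that covers the optimal actions has at most one deterministic member, the optimal policy itself.

Without coverage, the closest result is due to Foster et al. (2021). They obtain cumulative regret $\tilde O(\mathfrak s^{\rm pol}K\log|\mathcal F|/\Delta)$ with $K$ actions, where $\mathfrak s^{\rm pol}$ is a star number and $\mathcal F$ is a class that must contain the true reward function. They also show that logarithmic regret requires a bounded star number.

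**Contributions.** Theorem 3.2 improves the main theorem of Haddouche and Sakhi, for the same algorithm and assumptions, to the rate $1/N$. Our main result, Theorem 4.3, gives the rate $\tilde O(\mathfrak s/(\Delta N))$ for each deployed policy, with no coverage and no realizability. For two actions, it removes both the reward model and the factor $\log|\mathcal F|$ from the bound of Foster et al. The key step is a design lemma: a few well-chosen policies cover all but a low-entropy part of the class. Theorem 5.1 shows that the rate is optimal up to logarithms.

**Outline.** Section 2 fixes the setting and Section 3 revisits the existing algorithm. Sections 4 and 5 give the main theorem and the lower bound. Proofs are in the appendix.

## 2 FRAMEWORK

**Contextual bandits.** Contexts $x\in\mathcal X$ are i.i.d. with unknown law $\nu$. An action $a\in[K]$ yields a random cost $c\in[-1,0]$, whose law depends only on $(x,a)$ and has mean $c(x,a)$. The risk of a policy is $R(\pi)=\mathbb E_{x\sim\nu,a\sim\pi(\cdot|x)}[c(x,a)]$.

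**Sequential framework.** Batch $k\ge0$ has deterministic size $n_k$ and is collected by $\pi_k$. The learner then chooses $\pi_{k+1}$ from the $N_k=n_0+\dots+n_k$ interactions seen so far.

**Policies.** Given predictors $f_\theta:\mathcal X\to[K]$, $\theta\in\Theta$, write $d_\theta(a|x)=\mathbf 1\{f_\theta(x)=a\}$ and $\pi_Q=\mathbb E_{\theta\sim Q}d_\theta$. We assume that some $\theta^\star$ minimizes $R(d_\theta)$, and set $D(\pi)=R(\pi)-R(d_{\theta^\star})$ and $D(\theta)=D(d_\theta)$.

**Noise conditions.** Let $\Delta\in(0,1]$.

**Assumption 2.1 (Margin).** The action $a^\star(x)=f_{\theta^\star}(x)$ minimizes $c(x,\cdot)$ for every $x$. With $\nu$-probability at least $1-u$, every other action costs at least $\Delta$ more. The case $u=0$ is the *hard margin*.

Our main theorem needs less than the hard margin. Put $\sigma^2(x,a)=\mathbb E[(c+\frac12)^2\mid x,a]\le\frac14$ and
$$\mathcal V(\theta,\theta')=\mathbb E_x\sum_a|d_\theta(a|x)-d_{\theta'}(a|x)|\,\sigma^2(x,a).$$

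**Assumption 2.2 (Bernstein condition).** For some $\beta\in(0,1]$ and all $\theta$, $\mathcal V(\theta,\theta^\star)\le(D(\theta)/\Delta)^\beta$.

Since $\mathcal V(\theta,\theta^\star)\le\frac12\nu(f_\theta\ne f_{\theta^\star})$, the hard margin implies Assumption 2.2 with $\beta=1$. Assumption 2.2 also allows $\theta^\star$ to be merely the best in its class.

**Star number.** Let $G_\theta=\{(x,f_\theta(x)):x\in\mathcal X\}$ be the graph of $f_\theta$, and $G_B=\bigcup_{\theta\in B}G_\theta$. A *star* of size $s$ consists of context–action pairs $z_1,\dots,z_s$ and parameters $\theta_1,\dots,\theta_s$ with
$$z_i\in G_{\theta_j}\iff i=j.$$
The star number $\mathfrak s$ is the largest size of a star. It is at most $|\Theta|$, and can be finite for infinite classes such as thresholds. For $K=2$, taking one $\theta_i$ as the centre shows that it differs by at most one from the star number of Hanneke and Yang (2015).

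## 3 WARM-UP ON ADJUSTED LOGARITHMIC SMOOTHING

### 3.1 Background: acceleration under coverage

Fix a prior $P$, a class $\mathcal C$ of posteriors and $\lambda\in(0,1)$. Let $q_i$ be the logged probability of action $a_i$. The adjusted LS algorithm of Haddouche and Sakhi starts from $\pi_0=\pi_P$ and deploys $\pi_{k+1}=\pi_{\hat Q_{k+1}}$, where
$$\hat Q_{k+1}\in\arg\max_{Q\in\mathcal C}\Big\{\sum_{i\le N_k}\pi_Q(a_i|x_i)\log\Big(1-\frac{\lambda c_i}{q_i(1+\lambda c_i)}\Big)-\mathrm{KL}(Q,P)\Big\}.\tag{1}$$
In this section, Assumption 2.1 holds, and some $Q^\star\in\mathcal C$ has $\pi_{Q^\star}=d_{\theta^\star}$ and $\mathrm{KL}^\star:=\mathrm{KL}(Q^\star,P)<\infty$. *Coverage* means that $\pi(a^\star(x)|x)\ge C^\star>0$ for all $x$, for $\pi_0$ and for every $\pi_Q$ with $Q\in\mathcal C$.

**Proposition 3.1 (Haddouche and Sakhi, 2025, Theorem 4.4, with $u=0$).** Assume coverage, the hard margin and $n_k=m$. For $\alpha\in[0,1)$ and a suitable $\lambda$, with probability at least $1-\delta$, for all $k$,
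$$D(\pi_{k+1})\le\frac{192\,(\mathrm{KL}^\star+\log(2/\delta))}{(1-\alpha)\,C^\star\Delta\,\sqrt m\,(k+1)^\alpha}.$$

The original statement allows $u>0$, but the lemma behind it fails in that case (Appendix B.2). The result has two limitations.

1. It falls short of $1/N_k$ in both $m$ and $k$.
2. It requires a class that already favours the unknown optimal actions.

### 3.2 Towards the rate $1/N$

**Theorem 3.2.** Run (1) with arbitrary batch sizes, and let $\delta\in(0,1)$.

(a) Under coverage, if $\lambda\le C^\star\Delta/4$, then with probability at least $1-\delta$, for all $k\ge0$,
$$D(\pi_{k+1})\le\frac{2(\mathrm{KL}^\star+\log(1/\delta))}{\lambda N_k}+\frac{4\lambda u}{C^\star}.$$

(b) If $u=0$ and $\mathcal C$ contains all distributions, the same bound holds without coverage for $\lambda\le\delta e^{-\mathrm{KL}^\star}\Delta/4$.

The proof is in Appendix B.1. Under the hard margin, (a) gives $8(\mathrm{KL}^\star+\log(1/\delta))/(C^\star\Delta N_k)$. This is smaller than Proposition 3.1 by a factor of at least $24\sqrt m\,(k+1)^{1-\alpha}$, which settles the first limitation.

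Part (b) shows that the pessimistic update can protect its own coverage, at a price of $e^{\mathrm{KL}^\star}/\delta$. The next section replaces this price by the optimal one.

## 4 LAYERED LOGARITHMIC SMOOTHING WITHOUT COVERAGE

From now on $\Theta$ is countable, which only serves measurability. In this section $2\le\mathfrak s<\infty$; if $\mathfrak s=1$, all predictors coincide. Fix $\delta\in(0,1)$ and set
$$L=\lceil\log_2\mathfrak s\rceil,\qquad \ell_n=\log(en\mathfrak s),\qquad \Gamma_n=256\,\mathfrak sL\ell_n\big(L^2\ell_n+\log(1/\delta)\big).$$

The usual analysis multiplies the largest importance weight by the entropy of the class, and both can be of order $\mathfrak s$. We arrange for large weights to occur only where little entropy is left.

Given contexts $x_1,\dots,x_n$, let $Z=\{(x_i,f_\theta(x_i)):i\le n,\ \theta\in\Theta\}$. For $\Omega\subset\Theta$ and $J\subset Z$, let $\mathcal N_\Omega(J)$ be the number of distinct *traces* $G_\theta\cap J$ with $\theta\in\Omega$.

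**Lemma 4.1 (Design).** Let $\Omega\subset\Theta$ be nonempty.

(i) For every integer $t\ge2$ there is a nonempty $B\subset\Omega$ with
$$|B|\le3t\ell_n\qquad\text{and}\qquad\log\mathcal N_\Omega(Z\setminus G_B)\le\frac{11\,\mathfrak s\,\ell_n\log(et)}{t}.$$

(ii) There is $B\subset\Omega$ with $|B|\le\mathfrak s$ and $G_\Omega\cap Z\subset G_B$.

The proof, in Appendix C.2, combines a fixed point with an entropy inequality of the kind used by Brakensiek and Guruswami (2025).

**The design.** For $1\le l<L$, take $B_l$ from (i) with $t=2^l$. Take $B_L$ from (ii). Define
$$Q=\frac1L\sum_{l=1}^L\mathrm{Unif}(B_l),\qquad U_l=G_{B_1\cup\dots\cup B_l},\qquad E_l=U_l\setminus U_{l-1},$$
with $U_0=\emptyset$. On the *layer* $E_l$ we have $\pi_Q(a|x)\ge1/w_l$, where $w_l=3L\ell_n2^l$.

**The estimator.** For $\theta\in\Omega$, let $\theta^{(l)}$ be the first element of $\Omega$ with the same trace as $\theta$ on $Z\setminus U_{l-1}$. Let $g_{\theta,l}$ be the indicator of $G_{\theta^{(l)}}\cap E_l$. From $n'$ fresh interactions collected by $\pi_Q$, and for $\lambda\in(0,1]$, compute
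$$\hat D^\lambda(\theta,\theta')=\sum_{l=1}^L\frac{w_l}{\lambda n'}\sum_{i=1}^{n'}\log\Big(1+\frac{\lambda}{w_l}\,\frac{(g_{\theta,l}-g_{\theta',l})(x_i,a_i)}{\pi_Q(a_i|x_i)}\,\big(c_i+\tfrac12\big)\Big).\tag{2}$$
This is logarithmic smoothing (Sakhi et al., 2024) applied to a difference of risks, with its own smoothing parameter and its own representatives on each layer.

> **Algorithm 1: Sequential policy learning via layered logarithmic smoothing**
>
> Collect the first batch with an arbitrary $\pi_0$ and set $\Omega=\Theta$. Then repeat:
>
> 1. Let $n$ be the number of interactions so far. Build the design $Q$ from $\Omega$ and these $n$ contexts.
> 2. Deploy $\pi_Q$ on successive batches until $n'\ge n$ new interactions are available.
> 3. Remove from $\Omega$, simultaneously, every $\theta$ such that $\hat D^\lambda(\theta,\theta')>\Gamma_n/(\lambda n)$ for some $\theta'\in\Omega$ and some $\lambda\in\{1,\frac12,\frac13,\dots,\frac1n\}$.

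**Proposition 4.2.** In a pass of Algorithm 1 that starts after $n$ interactions, with probability at least $1-\delta/(2n)$, for all $\theta,\theta'\in\Omega$ and all $\lambda$ in the grid,
$$-2\lambda\mathcal V(\theta,\theta')-\frac{\Gamma_n}{\lambda n}\le\hat D^\lambda(\theta,\theta')-\big(D(\theta)-D(\theta')\big)\le\frac{\Gamma_n}{\lambda n}.$$

This is proved in Appendix C.3, and it yields our main result.

**Theorem 4.3.** Suppose that Assumption 2.2 holds and that $n_k\le N_{k-1}$ for $k\ge1$. With probability at least $1-\delta$, for all $k$ with $N_k\ge2n_0$, the policy deployed by Algorithm 1 satisfies
$$D(\pi_{k+1})\le\left(\frac{512\,\Gamma_{N_k}}{\Delta^\beta N_k}\right)^{1/(2-\beta)}.$$
In particular, under the hard margin and with batches of size $m$, for all $k\ge1$,
$$D(\pi_{k+1})=\tilde O\left(\frac{\mathfrak s\,\log(e/\delta)}{\Delta\,m\,(k+1)}\right),$$
where $\tilde O$ hides only logarithms of $\mathfrak s$ and $N_k$.

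The proof is in Appendix C.4. The algorithm uses neither $\Delta$ nor $\beta$, and it changes policy only $O(\log N_k)$ times. The first update has to be excluded, because an arbitrary $\pi_0$ may reveal nothing. The condition on the batches allows equal and doubling sizes. If instead $n_k\le\bar n$ for all $k$, the same bound holds once $N_k\ge4\bar n$.

Summing over time gives a regret bound.

**Corollary 4.4.** If $\beta=1$ and $n_k=1$, then with probability at least $1-\delta$, for all $T\ge1$,
$$\sum_{N=0}^{T}D(\pi_N)\le2+\frac{512\,\Gamma_T\log T}{\Delta}.$$

For $K=2$ this is $\tilde O(\mathfrak s/\Delta)$, against $\tilde O(\mathfrak s\log|\mathcal F|/\Delta)$ in Foster et al. (2021). For $\beta<1$, summation gives $\tilde O(T^{(1-\beta)/(2-\beta)})$. This is the parametric exponent of Girard et al. (2025), obtained here without their condition on importance weights.

## 5 OPTIMALITY

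Consider any algorithm that may redeploy after each interaction, with no restriction on its policies. Let $\pi_N$ be its policy after $N$ interactions.

**Theorem 5.1.** Fix any class and an integer $s$ with $1\le s\le\mathfrak s-2$ and $s<|\mathcal X|$. Let $\Delta\le1/4$ and $\delta<1/4$, and let $n\ge s\log(1/(4\delta))/(32\Delta^2)$ be an integer. There are $s+1$ instances satisfying Assumption 2.2 with $\beta=1$ for which the following holds. If in each of them
$$\mathbb P\big(D(\pi_N)\le A/N\text{ for all }n\le N\le4sn\big)\ge1-\delta,$$
then
$$A\ge\frac{s\,\log(1/(4\delta))}{32\,\Delta\,\log(4es)}.$$
When $K=2$, the instances also satisfy the hard margin.

The proof is in Appendix D. For $\beta=1$, the dependence of Theorem 4.3 on $\mathfrak s$, $\Delta$, $N$ and $\log(1/\delta)$ is therefore optimal up to logarithms of $\mathfrak s$ and $N$.

The star number cannot be traded for a polynomial in $\mathrm{KL}^\star$. Fix $\Delta$, $\delta$ and $\alpha\in(1/2,1)$. Taking the smallest $n$ shows that a bound $CN^{-\alpha}$ requires $C\gtrsim s^{2\alpha-1}/\log(4es)$. For the indicators of $M$ singletons with a uniform prior, $\mathfrak s=M\ge e^{\mathrm{KL}^\star}$. Deleting coverage from Proposition 3.1 thus forces an exponential constant in the worst case.

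## 6 CONCLUSION

Under coverage, adjusted LS converges at the rate $1/N$. Without coverage, the deployed policies can achieve $\mathfrak s/(\Delta N)$ up to logarithms, and no algorithm does better.

These results are statistical. Algorithm 1 is not computationally efficient, and we have not optimized its constants or logarithms. For $K\ge3$, our lower bound uses ties between actions, so particular classes may be easier under the hard margin. Classes of infinite star number, such as affine half-planes, need assumptions on $\nu$ to be learned at accelerated rates.

# APPENDIX

## A EXTENDED RELATED WORK

**Sequential off-policy learning.** Theorem 3.2 compares each predictor directly with the optimal one. This is the classical route to fast rates (Massart and Nédélec, 2006), which Bibaut et al. (2021) followed for adaptive logs under uniform overlap. Part (b) is a contextual analogue of the fact that linear reward–inaction schemes with small steps rarely lose the best action (Norman, 1968).

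**Contextual bandits.** Deploying a mixture of surviving policies goes back to Dudík et al. (2011). Bietti et al. (2021) obtain regret $\tilde O(T^{1/3})$ from a margin and a bounded disagreement coefficient. Theorem 5.1 adapts the star construction of Foster et al. (2021) to high-probability bounds on each deployment. Their distribution-dependent bounds can be smaller than ours for particular $\nu$. For $K\ge3$ their star number also differs from ours, and we claim no general comparison. In pool-based active learning with unlimited unlabeled data, Hanneke and Yang (2015) obtain label complexity nearly linear in the star number.

**Entropy and sparsification.** Our $\mathfrak s$ is the *non-redundancy* of the family of graphs. Brakensiek and Guruswami (2025) showed that this parameter governs sparsification, using the entropy method of Gilmer (2022) and Sawin (2022); see also Lovett et al. (2026). Lemmas C.1 and C.2 are essentially in their paper, and we prove them for completeness. Their decomposition sets aside few *coordinates*. Lemma 4.1 instead sets aside a union of few *members of the family*, since these are the policies that can be deployed at low risk.

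## B PROOFS OF SECTION 3

### B.1 Proof of Theorem 3.2

Put $r_i=-c_i$ and $b_i=\lambda r_i/(q_i(1-\lambda r_i))$, and define
$$\xi_i(\theta)=\frac{1+b_id_\theta(a_i|x_i)}{1+b_id_{\theta^\star}(a_i|x_i)},\qquad W_k(\theta)=\prod_{i\le N_k}\xi_i(\theta).$$
Since $d_\theta$ is binary, $\hat Q_{k+1}$ maximizes $\mathbb E_Q\log W_k-\mathrm{KL}(Q,P)$ over $\mathcal C$.

Let $\Theta^\star=\{\theta:f_\theta=a^\star\ \nu\text{-a.e.}\}$. We have $Q^\star(\Theta^\star)=1$, hence $P(\Theta^\star)\ge e^{-\mathrm{KL}^\star}$. By Fubini's theorem, almost surely $W_k=1$ at $P$-almost every point of $\Theta^\star$.

**One interaction.** Suppose that the logging policy $\pi$ has $q:=\pi(a^\star(x)|x)\ge C$ for almost every $x$, and that $\lambda\le C\Delta/4$. If $f_\theta(x)=a^\star(x)$, then $\xi=1$. If $f_\theta(x)=a\neq a^\star(x)$, then
$$\begin{aligned}\mathbb E[\xi\mid x]-1&\le\mathbb E\Big[\frac{\lambda r}{1-\lambda r}\,\Big|\,x,a\Big]-\mathbb E\Big[\frac{\lambda r}{1+\lambda r(1/q-1)}\,\Big|\,x,a^\star(x)\Big]\\&\le-\lambda\big(c(x,a)-c(x,a^\star(x))\big)+\lambda^2\Big(\frac1{1-\lambda}+\frac1q-1\Big).\end{aligned}$$
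The last term is at most $2\lambda^2/C$. Also $\nu(f_\theta\ne a^\star)\le u+D(\theta)/\Delta$. Therefore
$$\mathbb E\,\xi(\theta)\le e^{-\lambda\gamma(\theta)},\qquad\gamma(\theta):=\frac{D(\theta)}2-\frac{2\lambda u}{C}.\tag{3}$$

**Part (a).** Take $C=C^\star$. By (3) and conditional independence within a batch,
$$M_k=\mathbb E_{\theta\sim P}\big[W_k(\theta)e^{\lambda N_k\gamma(\theta)}\big],\qquad M_{-1}=1,$$
is a nonnegative supermartingale. By Ville's inequality, $\sup_kM_k\le1/\delta$ with probability at least $1-\delta$. On this event, the Donsker–Varadhan inequality gives
$$\lambda N_k\,\mathbb E_{\hat Q_{k+1}}\gamma\le\log\tfrac1\delta+\mathrm{KL}(\hat Q_{k+1},P)-\mathbb E_{\hat Q_{k+1}}\log W_k\le\log\tfrac1\delta+\mathrm{KL}^\star.$$
The second step compares $\hat Q_{k+1}$ with $Q^\star$, for which $\mathbb E_{Q^\star}\log W_k=0$. Rearranging proves (a).

**Part (b).** Take $C=\delta e^{-\mathrm{KL}^\star}$, and let $\tau$ be the first $k$ with $M_k>1/\delta$. Here $d\hat Q_k\propto W_{k-1}\,dP$, with $W_{-1}=1$, and $\gamma\ge0$. On $\{\tau\ge k\}$,
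$$\hat Q_k(\Theta^\star)=\frac{P(\Theta^\star)}{\mathbb E_PW_{k-1}}\ge\frac{e^{-\mathrm{KL}^\star}}{M_{k-1}}\ge C.$$
So (3) applies to batch $k$ on this event, and $M_{k\wedge\tau}$ is a supermartingale. Ville's inequality gives $\mathbb P(\tau<\infty)\le\delta$, and we conclude as in (a). ∎

### B.2 The case $u>0$

Lemma 4.3 of Haddouche and Sakhi bounds
$$\mathcal L=\mathbb E_x\big[\mathbb E_{\pi}[c^2]+\mathbb E_{d_{\theta^\star}}[c^2(1/\pi(a|x)-2)]\big]$$
by a multiple of $D(\pi)$ that depends only on $u$, $\Delta$ and the coverage. Take two equally likely contexts with deterministic costs $(-1,0)$ and $(-1,-1+\epsilon)$. Let $\pi$ be optimal on the first and uniform on the second. Then $u=1/2$, $\Delta=1$, and the coverage is $1/2$. But $\mathcal L\ge1/4$ and $D(\pi)=\epsilon/4$, so the ratio is unbounded as $\epsilon\to0$.

## C PROOFS OF SECTION 4

We write $\ell=\ell_n$ and $\iota=\log(1/\delta)$. Entropies $H$ are in nats.

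### C.1 Two lemmas on unions

**Lemma C.1.** We have $|Z|\le n\mathfrak s$, and the sets $G_B$, $B\subset\Theta$, have at most $(en)^{\mathfrak s}$ traces on $Z$.

*Proof.* The distinct actions played at a single context form a star, which gives the first claim. If the unions shatter a set of pairs, each singleton of that set is the trace of a union, hence of a single graph. The set is then a star, so the unions have VC dimension at most $\mathfrak s$. The Sauer–Shelah lemma bounds the number of traces by $(en\mathfrak s/\mathfrak s)^{\mathfrak s}$. ∎

**Lemma C.2.** Let $t\ge2$ be an integer. Let $S$ be a random subset of a finite set, with $\mathbb P(z\in S)\le1/t$ for every $z$. If $U$ is the union of $t$ independent copies of $S$, then
$$H(S)\le\frac{11\log(et)}{t}\,H(U).$$

*Proof.* Let $\phi(p)=p\log(1/p)$ and $h(p)=\phi(p)+\phi(1-p)$. Order the ground set. Let $p_{z,i}$ be the conditional probability that copy $i$ contains $z$, given its earlier coordinates. By the chain rule, and because conditioning reduces entropy,
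$$H(S)=\sum_z\mathbb E\,h(p_{z,1}),\qquad H(U)\ge\sum_z\mathbb E\,h\Big(\prod_i(1-p_{z,i})\Big).$$
It suffices to compare the terms. Let $p,p_1,\dots,p_t$ be i.i.d. in $[0,1]$ with $\mathbb Ep\le1/t$, and set
$$y=\prod_i(1-p_i),\qquad v=\mathbb E[p(1-p)]\le\frac1t,\qquad\kappa=t(1-\mathbb Ep)^{t-1}\ge\frac te.$$
Since $\phi(y)=\sum_i\phi(1-p_i)\prod_{j\ne i}(1-p_j)$,
$$\mathbb E\phi(y)=\kappa\,\mathbb E\phi(1-p).\tag{4}$$

Next, $1-y\ge\sum_ip_i\prod_{j\ne i}(1-p_j)$, and $1-y\le p_i+(1-p_i)\sum_{j\ne i}p_j$ for each $i$. Hence
$$\mathbb E\phi(1-y)\ge t\,\mathbb E\Big[p_1\prod_{j\ge2}(1-p_j)\,\log\frac1{p_1+(1-p_1)\sum_{j\ge2}p_j}\Big].$$
Reweight each $p_j$, $j\ge2$, by the density $(1-p_j)/(1-\mathbb Ep)$. Their sum then has mean $(t-1)v/(1-\mathbb Ep)\le tv$. Jensen's inequality gives
$$\mathbb E\phi(1-y)\ge\kappa\,\mathbb E[\phi(p)-\psi(p)],\qquad\psi(p):=p\log\Big(1+\frac{tv(1-p)}p\Big),\tag{5}$$
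with $\psi(0)=0$. We bound $\psi$ in two cases.

- If $p\ge1/2$, then $\psi(p)\le tv(1-p)\le2p(1-p)$.
- If $0<p<1/2$, then $\psi(p)\le p\log\big(t(1+v/p)\big)\le2p(1-p)\log t+v$.

Thus $\mathbb E\psi(p)\le(3+2\log t)v$. Moreover $v\le\mathbb E\phi(1-p)$, because $\log\frac1{1-p}\ge p$. With (4) and (5),
$$\mathbb Eh(p)\le\frac{\mathbb E\phi(1-y)+(4+2\log t)\,\mathbb E\phi(y)}{\kappa}\le\frac{11\log(et)}t\,\mathbb Eh(y).\qquad∎$$

### C.2 Proof of Lemma 4.1

Keeping one parameter for each trace on $Z$, we may assume that $\Omega$ is finite.

**Part (ii).** Take an inclusion-minimal $B\subset\Omega$ whose graphs cover $G_\Omega\cap Z$. Each member covers a pair that no other member covers. These pairs form a star, so $|B|\le\mathfrak s$.

**Part (i).** For each $J\subset Z$, fix one representative in $\Omega$ of every trace on $J$, and let $Q_J$ be uniform on these representatives. For a distribution $Q$ on $\Omega$, put
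$$q_Q(z)=Q(\theta:z\in G_\theta),\qquad J_\tau(Q)=\{z\in Z:q_Q(z)\le\tau\},\qquad F(Q)=2t\int_{1/(2t)}^{1/t}Q_{J_\tau(Q)}\,d\tau.$$
The sets $J_\tau(Q)$ and $J_\tau(Q')$ differ only for $\tau$ in a set of length at most $\sum_z|q_Q(z)-q_{Q'}(z)|$. So $F$ is a continuous map of the simplex to itself, and Brouwer's theorem gives a fixed point $Q=F(Q)$. Write $J_\tau=J_\tau(Q)$.

Let $S=G_\theta\cap J_{1/t}$ and $\tau\in[1/(2t),1/t]$. When $\theta\sim Q_{J_\tau}$, the set $S\cap J_\tau$ is uniform on $\mathcal N_\Omega(J_\tau)\ge\mathcal N_\Omega(J_{1/(2t)})$ values. The fixed point $Q$ is a mixture of these laws. By concavity of entropy, when $\theta\sim Q$,
$$H(S)\ge\log\mathcal N_\Omega(J_{1/(2t)}).$$
Under $Q$, all marginals of $S$ are at most $1/t$. By Lemma C.1, a union of copies of $S$ has entropy at most $\mathfrak s\ell$. Lemma C.2 therefore yields
$$\log\mathcal N_\Omega(J_{1/(2t)})\le11\,\mathfrak s\ell\log(et)/t.$$

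Finally, let $B$ consist of $\lceil2t\ell\rceil\le3t\ell$ independent draws from $Q$. Each $z\in Z\setminus J_{1/(2t)}$ is left uncovered with probability at most $e^{-\ell}<1/|Z|$. So some realization satisfies $Z\setminus G_B\subset J_{1/(2t)}$, which proves (i). ∎

### C.3 Proof of Proposition 4.2

The numbers $n$ and $n'$ are determined by the batch sizes. Let $\mu$ be the product of $\nu$ and the counting measure on actions, and let $g_\theta=\sum_lg_{\theta,l}$.

**Step 1: the representatives generalize.** We use the $\epsilon$-net theorem (Blumer et al., 1989) in the following form. Suppose that a countable family of subsets of $\mathcal X$ has at most $M$ traces on any $2n$ points, and that $n\epsilon\ge8$. Then, with probability at least $1-2M2^{-n\epsilon/2}$, every member that contains none of $n$ i.i.d. points has probability at most $\epsilon$.

Apply it to the projections on $\mathcal X$ of the sets
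$$(G_\theta\triangle G_{\theta'})\setminus G_B,\qquad\theta,\theta'\in\Theta,\quad B\subset\Theta\text{ finite}.\tag{6}$$
This family does not depend on the data. By Lemma C.1, we may take $M=(2en)^{3\mathfrak s}\le e^{3\mathfrak s\ell}$. With $\epsilon=(12\mathfrak s\ell+3\iota)/n$, the failure probability is at most $2\delta e^{-\mathfrak s\ell}\le\delta/(4n)$. A set (6) has at most two pairs per context. So, outside the failure event, every set (6) disjoint from $Z$ has $\mu$-measure at most $2\epsilon$.

For $\theta\in\Omega$, the functions $g_\theta$ and $d_\theta$ differ only on the sets $(G_\theta\triangle G_{\theta^{(l)}})\setminus U_{l-1}$, $l\le L$, and on $G_\theta\setminus U_L$. All of these are disjoint from $Z$ by construction. All have the form (6); for the last one, take $\theta'\in B_L$. Hence
$$\int|g_\theta-d_\theta|\,d\mu\le2(L+1)\epsilon\le\zeta:=4L\epsilon\qquad\text{for all }\theta\in\Omega.\tag{7}$$

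**Step 2: concentration on a layer.** Condition on the first $n$ interactions, which fixes the design. For given $\theta,\theta',l$, put
$$Y=\frac{(g_{\theta,l}-g_{\theta',l})(x,a)}{\pi_Q(a|x)}\big(c+\tfrac12\big),$$
$$m_l=\int(g_{\theta,l}-g_{\theta',l})\big(c(x,a)+\tfrac12\big)\,d\mu,\qquad v_l=\int|g_{\theta,l}-g_{\theta',l}|\,\sigma^2\,d\mu.$$
Since $\pi_Q\ge1/w_l$ on $E_l$, we have $\mathbb EY=m_l$, $|Y|\le w_l/2$ and $\mathbb EY^2\le w_lv_l$.

Let $\eta=\lambda/w_l$. The inequality $(1+y)^{-1}\le1-y+2y^2$ for $|y|\le1/2$ gives
$$\mathbb E[1+\eta Y]\le e^{\eta m_l},\qquad\mathbb E[(1+\eta Y)^{-1}]\le e^{-\eta(m_l-2\lambda v_l)}.$$
Apply Markov's inequality to the products over the $n'\ge n$ interactions. With probability at least $1-2e^{-b_l}$, the $l$-th term $\hat m_l$ of (2) satisfies
$$-2\lambda v_l-\frac{w_lb_l}{\lambda n}\le\hat m_l-m_l\le\frac{w_lb_l}{\lambda n}.\tag{8}$$
This statement depends on $\theta,\theta'$ only through their representatives, of which there are $\mathcal N_l=\mathcal N_\Omega(Z\setminus U_{l-1})$. Choose $b_l=2\log\mathcal N_l+\log(8Ln^2/\delta)$. Then (8) holds for all layers, pairs and grid values, except with probability $\delta/(4n)$.

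**Step 3: weights and entropies cancel.** Lemma 4.1(i) with $t=2^{l-1}$ for $l\ge2$, and Lemma C.1 for $l=1$, give $\log\mathcal N_l\le22\,\mathfrak sL\ell\,2^{-l}$. Hence
$$w_l\log\mathcal N_l\le66\,\mathfrak sL^2\ell^2\qquad\text{for every }l.$$
Also $\sum_lw_l\le12\,\mathfrak sL\ell$ and $\log(8Ln^2)\le2\ell$. Therefore
$$\sum_lw_lb_l\le156\,\mathfrak sL^3\ell^2+12\,\mathfrak sL\ell\iota.$$

**Step 4: summing the layers.** The layers are disjoint and $\int(d_\theta-d_{\theta'})\,d\mu=0$. So (7) gives
$$\Big|\sum_lm_l-\big(D(\theta)-D(\theta')\big)\Big|\le\zeta,\qquad\sum_lv_l\le\mathcal V(\theta,\theta')+\frac\zeta2.$$
Sum (8) over $l$ and use $\lambda\le1$. We obtain the claimed inequalities with $\Gamma_n$ replaced by
$$\sum_lw_lb_l+2n\zeta\le252\,\mathfrak sL^3\ell^2+24\,\mathfrak sL\ell\iota\le\Gamma_n.\qquad∎$$

### C.4 Proof of Theorem 4.3

Let pass $j\ge1$ start after $T_j$ interactions. Thus $T_1=n_0$, and $T_{j+1}$ is the first $N_k$ that is at least $2T_j$. Since $T_j\ge2^{j-1}$, Proposition 4.2 holds in all passes with probability at least $1-\delta$. We work on this event.

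**The best predictor survives.** As $D(\theta^\star)-D(\theta')\le0$, the upper inequality of Proposition 4.2 shows that $\theta^\star$ is never removed.

**Every survivor is good.** Let $\theta$ survive the pass with $n=T_j$. Put $\varepsilon=\Gamma_n/n$ and $\mathcal V=\mathcal V(\theta,\theta^\star)$. The lower inequality with $\theta'=\theta^\star$ gives $D(\theta)\le2\lambda\mathcal V+2\varepsilon/\lambda$ for every $\lambda$ in the grid. The choice $1/\lambda=\max\{1,\lceil\sqrt{\mathcal V/\varepsilon}\,\rceil\}\le n$ yields
$$D(\theta)\le4\sqrt{\mathcal V\varepsilon}+2\varepsilon.$$
So either $D(\theta)\le4\varepsilon$, or $D(\theta)^2\le64\varepsilon\,(D(\theta)/\Delta)^\beta$. Since $D(\theta)\le1$ and $\Delta\le1$, both cases imply
$$D(\theta)^{2-\beta}\le\frac{64\,\Gamma_{T_j}}{\Delta^\beta\,T_j}.\tag{9}$$

**The deployed policy.** If $N_k\ge2n_0$, there is $j\ge1$ with $T_{j+1}\le N_k<T_{j+2}$. Then $\pi_{k+1}$ is a mixture of survivors of pass $j$, so (9) also holds for $D(\pi_{k+1})$.

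By the definition of $T_{j+2}$, we have $N_k<2T_{j+1}$. The condition on the batches gives $T_{j+1}<4T_j$. Hence $T_j>N_k/8$, and $\Gamma_{T_j}\le\Gamma_{N_k}$ completes the proof.

If instead all batch sizes are at most $\bar n$, then $T_{j+1}<2T_j+\bar n$. This again gives $T_j>N_k/8$ once $N_k\ge4\bar n$. ∎

## D PROOF OF THEOREM 5.1

Set
$$\Lambda=\frac{s\log(1/(4\delta))}{16\Delta},\qquad\rho=\frac{\Lambda}{2n\Delta}\le1,\qquad T=4sn.$$
We must show that $A\ge\Lambda/(2\log(4es))$, so we may assume $A<\Lambda$.

**The instances.** Take a star $(z_i,\theta_i)_{i=0}^{s+1}$, with $z_i=(x_i,a_i)$, and a context $\bar x\notin\{x_1,\dots,x_s\}$. If $K=2$, the contexts $x_1,\dots,x_{s+1}$ are distinct, because $G_{\theta_0}$ avoids $z_1,\dots,z_{s+1}$. In that case we choose $\bar x=x_{s+1}$. Let
$$\nu=(1-\rho)\delta_{\bar x}+\frac\rho s\sum_{i=1}^s\delta_{x_i}.$$
In instance $0$, the cost is $-\mathrm{Ber}(\frac12-\Delta)$ at $z_1,\dots,z_{s+1}$ and is exactly $-\frac12$ elsewhere. Instance $i\in[s]$ changes only the cost at $z_i$, to $-\mathrm{Ber}(\frac12+\Delta)$.

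In instance $i\in\{0,\dots,s\}$, the predictor $\theta_i$ is optimal at every context. Consider a context where $f_\theta$ differs from $f_{\theta_i}$. If neither of the two actions has a Bernoulli cost, the context contributes nothing to $\mathcal V(\theta,\theta_i)$. Otherwise it contributes at most $1/2$, and the mean costs differ by at least $\Delta$. Assumption 2.2 follows with $\beta=1$. If $K=2$, each context in the support has exactly one Bernoulli action, so the hard margin holds.

**A test.** Write $D_i$ and $\mathbb P_i$ for the excess risk and the law in instance $i$. For every policy $\pi$ and every $i\in[s]$,
$$D_0(\pi)+D_i(\pi)\ge\Delta\nu(x_i)\pi(a_i|x_i)+\Delta\nu(x_i)\big(1-\pi(a_i|x_i)\big)\ge\frac{\rho\Delta}s=\frac{2\Lambda}T.$$
Let $\mathcal E$ be the event that $D_0(\pi_N)\le A/N$ for all $n\le N\le T$. On $\mathcal E$ we have $D_i(\pi_T)>A/T$. Hence $\mathbb P_0(\mathcal E^c)\le\delta$ and $\mathbb P_i(\mathcal E)\le\delta$.

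Let $\tau$ be the first $N\in[n,T]$ with $D_0(\pi_N)>A/N$, or $T$ if there is none. Including the algorithm's random seed in the history, $\tau$ is a stopping time and $\mathcal E$ is determined at time $\tau$. Let $M_i$ count the plays of $z_i$ in the first $\tau$ interactions.

By the chain rule, the divergence between $\mathbb P_0$ and $\mathbb P_i$ on the stopped history is
$$\mathbb E_0[M_i]\;\mathrm{kl}\big(\tfrac12-\Delta,\tfrac12+\Delta\big)\le16\Delta^2\,\mathbb E_0[M_i].$$
The Bretagnolle–Huber inequality $\mathbb P_0(\mathcal E^c)+\mathbb P_i(\mathcal E)\ge\frac12e^{-\mathrm{KL}}$ shows that this divergence is at least $\log(1/(4\delta))$. Summing over $i$,
$$\Delta\sum_{i=1}^s\mathbb E_0[M_i]\ge\Lambda.$$

**The cost of testing.** Put $J(\pi)=\Delta\sum_{i=1}^s\nu(x_i)\pi(a_i|x_i)$, so that $J(\pi)\le\min\{D_0(\pi),\rho\Delta\}$. Then
$$\Lambda\le\Delta\sum_{i=1}^s\mathbb E_0[M_i]=\mathbb E_0\sum_{N<\tau}J(\pi_N)\le n\rho\Delta+\sum_{N=n}^{T-1}\frac AN\le\frac\Lambda2+A\log(4es).$$
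This gives $A\ge\Lambda/(2\log(4es))$. ∎
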